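# Bandits with Growing Contexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear contextual bandits whose context acquires new features while the learner is running, so that its own history keeps turning into partially observable data. The learner competes with the best policy on the features visible in each round, and every extension may change all coefficients of that policy. With $d$ features, $K$ arms and $T$ rounds, restarting at each of $m$ versions can cost $\sqrt{mdKT}$. We show that the number of versions matters only logarithmically. If mean rewards are linear in the visible features of every version, as they are for centered Gaussian contexts, a polynomial-time algorithm has regret $\widetilde{\mathcal O}(\sqrt{dKT})$. It needs no knowledge of the context distribution and no eigenvalue condition. More precisely, we determine the minimax regret of every nested schedule up to logarithmic factors. For general context distributions, the bound gains one additive term that measures the distance from linearity. Finally, we show that regret of order $d\sqrt T$ can be unavoidable if features are replaced rather than added, or if only the optimal policies are linear.

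## 1 Introduction

Deployed decision systems rarely keep one set of inputs. New sensors are installed, new tests are introduced, and new attributes are extracted from raw signals. After each upgrade, all earlier records lack some covariates. Discarding them wastes experience, while treating them as complete introduces omitted-variable bias.

Tennenholtz et al. (2021) analyzed one such upgrade for linear contextual bandits. They showed that an infinite log containing $L$ of $d$ covariates places $L$ linear constraints on the parameter of each arm. The constraints involve a cross-correlation matrix that must be estimated online. We ask what happens when upgrades recur and the only log is the learner's finite history. *Does the learner pay for every upgrade, or only for every feature?*

**Traffic Management.** One motivating example of Tennenholtz et al. is a signal controller whose vision system keeps gaining classes of road users. Suppose it starts with $d/2$ features and gains another $d/2$, one at a time. A new feature is correlated with the old ones, so its arrival changes all their coefficients. Over its lifetime, the controller needs order $d^2$ coefficients per arm. The constraints that link them contain order $d^2$ unknown correlations.

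This count suggests regret linear in $d$. Our main observation is that the count is misleading: **the cost of linking two versions scales with the reward variance that the upgrade explains, and this variance can be explained only once.**

Our contributions are as follows. First, we construct features under which all versions share one parameter per arm, with total squared error only $\widetilde{\mathcal O}(d)$ per arm (Section 3). Second, we give a bandit algorithm that tolerates this error without losing a power of $d$ or $K$ (Section 4). Together these yield regret $\widetilde{\mathcal O}(\sqrt{dKT})$, the rate for a context that never changes (Section 5). Finally, we prove a matching lower bound for every nested schedule, and show that neither nestedness nor linearity can be dropped (Section 6).

## 2 Problem Setting

**Notations.** We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $e_i$ for the standard basis vectors. The letter $C$ denotes universal constants. The symbols $\widetilde{\mathcal O}$ and $\widetilde\Theta$ hide powers of $\Gamma=\log(KTS)$, where $S$ is defined below.

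**Setup.** There are $K\ge2$ arms and $T\ge4$ rounds. The vectors $(x_t,r_{t,1},\dots,r_{t,K})$ are i.i.d. from an unknown distribution, with $x_t\in\mathbb R^d$ and

$$
\mathbb E[r_{t,a}\mid x_t]=\langle x_t,w_a^*\rangle,\qquad \operatorname{Var}(r_{t,a}\mid x_t)\le1,\qquad \mathbb E\,e^{\langle x_t,w_a^*\rangle^2}\le e,\qquad \mathbb E\|x_t\|^2\le S^2. \tag{1}
$$

The third condition fixes the reward scale and holds whenever mean rewards lie in $[-1,1]$. The known bound $S\ge\sqrt d$ enters our results only through logarithms.

A *nested schedule* is a deterministic sequence $L_1,\dots,L_T\in[d]$. In round $t$, the learner sees the first $L_t$ coordinates of $x_t$, chooses $a_t$, and observes $r_{t,a_t}$. The other coordinates of $x_t$ are never revealed.

The distinct values $\ell_1<\dots<\ell_m$ of the schedule are its *versions*, and we write $L_t=\ell_{j_t}$. We allow $L_t$ to decrease as well as increase, and assume that the list of versions is known. For nondecreasing schedules, our algorithm can discover the list as it runs.

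Let $x^{(j)}$ be the first $\ell_j$ coordinates of $x$. Define

$$
f_{j,a}(x)=\mathbb E\big[\langle x,w_a^*\rangle\mid x^{(j)}\big],\qquad \mu_{t,a}=f_{j_t,a}(x_t),\qquad \mathrm{Regret}(T)=\sum_{t=1}^T\Big(\max_a\mu_{t,a}-\mu_{t,a_t}\Big).
$$

Thus the benchmark knows the distribution and uses every feature from the moment it appears.

Let $b_{j,a}$ minimize $\mathbb E(f_{j,a}(x)-\langle x^{(j)},b\rangle)^2$ over $\|b\|\le S$. The distance from linearity, $\zeta$, is unknown to the learner and is defined by

$$
\zeta^2=\max_{j\in[m]}\sum_{a=1}^K\mathbb E\big(f_{j,a}(x)-\langle x^{(j)},b_{j,a}\rangle\big)^2.
$$

The case $\zeta=0$ says that each version on its own is a linear bandit, which is also what a restarted linear bandit algorithm assumes. Provided $S$ bounds the coefficients, it holds for centered Gaussian contexts with any covariance. It also holds when $x$ is an invertible lower-triangular transform of independent centered variables.

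## 3 From Partially Observable Histories to a Single Linear Model

Suppose that $\zeta=0$. Let $R_{11}$ be the second-moment matrix of $x^{(j)}$, and let $R_{12}$ be its cross-moment matrix with the remaining coordinates. If $R_{11}$ is invertible, then

$$
b_{j,a}=\big(I,\ R_{11}^{-1}R_{12}\big)w_a^*,
$$

as in Proposition 1 of Tennenholtz et al. (2021). We use these relations without requiring accurate estimates of the matrices. The idea is to replace new coordinates by their least-squares residuals on old ones, so that the old coefficients remain valid.

### 3.1 Residual Features

To keep errors from accumulating, we group the versions dyadically. Set $\ell_0=0$. For $j\in[m]$, let $j^-$ be $j$ with its lowest nonzero binary digit cleared. Let $\mathcal P(j)$ be the set of positive terms of $j,j^-,(j^-)^-,\dots$. For example, $\mathcal P(7)=\{7,6,4\}$. This set has at most $M=1+\lfloor\log_2m\rfloor$ elements. Write $x^{[j]}$ for coordinates $\ell_{j^-}+1,\dots,\ell_j$ of $x$.

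For $j\in\mathcal P(j_t)$, let $\mathcal I_{t,j}=\{s\le t:j_s\ge j\}$. Let $H^{t,j}$ be the orthogonal projection of $\mathbb R^{\mathcal I_{t,j}}$ onto the column space of the matrix with rows $x_s^{(j^-)}$, $s\in\mathcal I_{t,j}$. If $j^-=0$, set $H^{t,j}=0$. Define

$$
\phi_t^{[j]}=x_t^{[j]}-\sum_{s\in\mathcal I_{t,j}}H^{t,j}_{ts}\,x_s^{[j]}\quad\text{for }j\in\mathcal P(j_t),\qquad \phi_t^{[j]}=0\quad\text{otherwise}. \tag{2}
$$

Let $\phi_t$ be the concatenation of these $m$ blocks. It depends only on visible contexts. Its dimension is at most $M\ell_m$, because the intervals $(j^-,j]$ have at most $M$ lengths and those of equal length are disjoint.

**Proposition 1 (Many Versions, One Parameter).** *For every nested schedule of $n\le T$ rounds, there are deterministic vectors $\theta_a$ with $\|\theta_a\|^2\le mS^2$ such that*

$$
\sum_{t=1}^n\sum_{a=1}^K\mathbb E\big(\mu_{t,a}-\langle\phi_t,\theta_a\rangle\big)^2\le60M^2K\ell_m(1+\log T)^4+18M^2\zeta^2n.
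$$

The proof is in Appendix B. When $\zeta=0$, the mean squared error of block $j$ is an expected leverage score weighted by $(f_{j,a}-f_{j^-,a})^2$. The sequence $f_{1,a},f_{2,a},\dots$ is a martingale in the *version* index. Its square function therefore controls the sum of these weights, however many versions there are.

## 4 Linear Contextual Bandits with a Budget of Squared Errors

Standard guarantees lose too much when applied to Proposition 1. Reductions to regression (Foster and Rakhlin, 2020) have leading term $K\sqrt{dT}$ in our $Kd$-parameter model. Elimination methods have the right leading term, but multiply the misspecification by the square root of the dimension (Lattimore et al., 2020; Takemura et al., 2021). We avoid both losses by using the fact that Proposition 1 covers all arms, played or not.

In this section, $\phi_1,\dots,\phi_n$ are arbitrary deterministic vectors, revealed one at a time, and $n\le T$. Reward vectors are independent across rounds, with means $\mu_{t,a}$ and $\mathbb E r_{t,a}^2\le B^2$. For $\lambda>0$, define

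$$
D=\log\det\Big(I+\frac1\lambda\sum_{t}\phi_t\phi_t^\top\Big),\qquad
\mathcal E=\sum_{a}\min_\theta\Big\{\sum_{t}\big(\mu_{t,a}-\langle\phi_t,\theta\rangle\big)^2+\lambda\|\theta\|^2\Big\}.
$$

The algorithm knows neither quantity. Its parameters are

$$
N=\lceil\log_2\log_2T\rceil,\quad J=1+\lceil\log_2K\rceil,\quad \iota=\log(2KNT),\quad \gamma_i=2^{-2^{N-i}},\quad p_{i,k}=\frac{\gamma_i}{2^kJ}.
$$

It keeps a list of rounds for each level $i\in[N]$, stage $k\in\{0,\dots,J-1\}$ and arm $a$. Each entry $s$ has a label $y_s$, which is zero unless it is explicitly set. After round $t$ is appended to a list, the *weights* $\alpha_s$ and *leverage* $h$ of that list are

$$
V=\lambda I+\sum_{s\in\text{list}}\phi_s\phi_s^\top,\qquad \alpha_s=\phi_t^\top V^{-1}\phi_s,\qquad h=\alpha_t.
$$

Let $\operatorname{clip}_\kappa$ denote truncation to $[-\kappa,\kappa]$. Ties are broken by arm index.

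> **Algorithm 1: Elimination by Leverage Halving**
>
> **Input:** $B,\lambda,T$. In round $t$, set $A=[K]$ and perform the following for $i=1,\dots,N$.
>
> 1. Set $U=A$. While $U\ne\emptyset$:
>    - Let $k=\lceil\log_2|U|\rceil$, and append $t$ to list $(i,k,a)$ for every $a\in U$.
>    - Take the $\lceil|U|/2\rceil$ arms of smallest leverage. *Assign* to each its list $(i,k,a)$, and remove it from $U$.
> 2. Let $\Lambda_{t,i}$ be the sum of the leverages of all lists extended in Step 1. Set $W_{t,i}=4B\sqrt{\iota J\Lambda_{t,i}/\gamma_i}$.
> 3. For each $a\in A$, compute $\hat\mu_a=\sum_{s<t}\operatorname{clip}_{W_{t,i}/(2\iota)}(\alpha_sy_s)$ over its assigned list.
> 4. Select at most one of the lists extended in Step 1, giving list $(i,k,a)$ probability $p_{i,k}$. If one is selected, play its arm, set $y_t=r_{t,a}/p_{i,k}$ in that list, and end the round.
> 5. Otherwise, keep in $A$ only the arms with $\hat\mu_a\ge\max_{a'\in A}\hat\mu_{a'}-2W_{t,i}$.
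>
> If no level ends the round, play the first arm of $A$.

Each stage occurs at most once in Step 1 and extends at most $2^k$ lists. The probabilities in Step 4 therefore sum to at most $\gamma_i$.

**Theorem 1.** *Algorithm 1 satisfies*

$$
\mathbb E\,\mathrm{Regret}(n)\le6B\sqrt n+25NJB\sqrt{\iota KDn}+2N\sqrt{Jn\mathcal E}.
$$

The proof is in Appendix C. A list makes predictions only at its own entries, and it samples all of them at the same rate. Its bias is therefore that of a full-information regression, and is not amplified. Halving bounds the leverage of each assigned list by twice an average over arms, which gives the right dependence on $K$.

## 5 Learning with Growing Contexts

We now combine the two constructions. The difficulty of a schedule is measured by

$$
n_L=|\{t:L_t\ge L\}|,\qquad \Psi=\max_{L\in[d]}\min\Big\{n_L,\sqrt{KLn_L}\Big\}.
$$

Since $Ln_L\le\sum_tL_t$, we have $\Psi\le\sqrt{K\sum_tL_t}\le\sqrt{dKT}$.

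> **Algorithm 2: Elimination with Growing Contexts**
>
> 1. Group the rounds by $\lfloor\log_2L_t\rfloor$. Treat each group as a separate schedule, with its own numbering of versions.
> 2. In each group, run Algorithm 1 on the features (2), with $\lambda=S^{-2}$ and $B^2=2+\log(KT^3)$.

**Theorem 2.** *For every nested schedule and every distribution satisfying (1), Algorithm 2 uses polynomially many arithmetic operations and has*

$$
\mathbb E\,\mathrm{Regret}(T)\le C\Gamma^5\Psi+C\Gamma^2\zeta T.
$$

*In particular, if $\zeta=0$, its regret is $\widetilde{\mathcal O}\big(\sqrt{K\sum_tL_t}\big)\le\widetilde{\mathcal O}(\sqrt{dKT})$ for any number of versions.*

The proof is in Appendix D. In the traffic example, with equally spaced upgrades and $T\ge Kd^2$, restarting has worst-case regret $\widetilde\Theta(d\sqrt{KT})$ (see Remark 1). Theorem 2 saves a factor of $\sqrt d$. It allows singular covariances and versions that last a single round.

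## 6 Lower Bounds

The bounds in this section hold even if the learner knows the whole schedule. They are proved in Appendix E.

**Theorem 3.** *For every nested schedule and every algorithm, some distribution satisfying (1) with $\zeta=0$ gives*

$$
\mathbb E\,\mathrm{Regret}(T)\ge\frac{\Psi}{32\sqrt{1+\log_2T}}.
$$

*Hence the minimax regret of every nested schedule, over distributions with $\zeta=0$, is $\widetilde\Theta(\Psi)$.*

The definitions of regret and $\zeta$ extend directly to arbitrary sets of visible coordinates. If these sets are partitioned into $c$ known chains under inclusion, running Algorithm 2 on each chain gives $\widetilde{\mathcal O}(\sqrt{cdKT}+\zeta T)$. The next theorem shows that both the factor $\sqrt c$ and the term $\zeta T$ are needed.

**Theorem 4.** *Let $K=2$, and divide $T=mn$ rounds into $m$ phases of length $n\ge m^2L$. In each of the following settings, every algorithm has expected regret at least $\sqrt{mLT}/96$ for some distribution satisfying (1).*

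*(a) **Replacement.** Here $d=L+m+1$ and $\zeta=0$. Phase $j$ reveals coordinates $1,\dots,L$ and $L+j$.*

*(b) **Linear policies only.** Here $d=L+2m$, and phase $j$ reveals the first $L+2j-1$ coordinates. The optimal policy of every phase is a linear threshold rule, and $\zeta T\le\sqrt{mLT}$.*

Taking $m$ and $L$ proportional to $d$ gives $\Omega(d\sqrt T)$ in both cases. By part (a), repeatedly replacing a single sensor is harder by a factor of $\sqrt d$, up to logarithms, than adding the same number of sensors. By part (b), the savings rely on linear mean rewards, and linear optimal policies do not suffice.

## 7 Related Work

For a fixed context, the rate $\widetilde\Theta(\sqrt{dKT})$ follows from the work of Auer (2002) and Chu et al. (2011). Nonstationary bandit bounds charge for the movement of the parameter (e.g., Hu et al., 2026). They do not use the martingale relation between versions.

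The closest work is Tennenholtz et al. (2021). For one upgrade and an infinite log, they obtain $\widetilde{\mathcal O}((1+f_{B1})(d-L)\sqrt{KT})$, where $f_{B1}$ involves inverse eigenvalues and inverse action probabilities. Their behavior policy may depend on hidden features, and they query it. Our history is finite, spans many versions, and is generated by the learner. Other work on bandits with missing features uses pretrained imputation (Yan et al., 2025) or random masks with low-rank actions (Dasarathy et al., 2026).

With full feedback, changing features have been studied as trapezoidal streams (Zhang et al., 2015), feature evolvable streams (Hou et al., 2017), and regression with added variables (Wang et al., 2018). Rostamizadeh et al. (2011) let the comparator depend on the visible set. We know of no published bandit guarantee that removes the polynomial dependence on the number of versions in our setting.

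Several of our tools are borrowed. Successive regressions for nested missing data go back to Anderson (1957), and the dyadic indexing is that of Fenwick (1994). Our symmetry argument for leverages is in the spirit of Forster and Warmuth (2002). Algorithm 1 combines independent levels (Auer, 2002), the forecaster of Vovk (2001) and Azoury and Warmuth (2001), and truncated means (Catoni, 2012). It also adapts ideas from sequential halving (Karnin et al., 2013), subsampled layers (Lykouris et al., 2018), and doubly exponential grids (Cesa-Bianchi et al., 2013).

## 8 Discussion and Future Work

We showed that, up to logarithmic factors, a linear bandit pays once for each feature, however the features are divided into nested upgrades. We close with the limits of this result.

**Fixed Schedules.** We bound expected regret for i.i.d. rounds and a schedule that does not react to the data. Upgrades triggered by observed rewards would break the independence used in Theorem 1.

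**Confounding.** Our histories have omitted covariates, but their actions were chosen using visible ones only. Logs from a policy that saw hidden features pose the further identification problem described by Tennenholtz et al.

**Future Work.** For $c$ chains, our bounds match when $K=2$, $c<d/2$ and $T\ge c^3d$. We have not determined the joint dependence on $c$ and $K$, nor optimized the logarithmic factors.

## Appendix A: Overview

Appendix B analyzes the residual features, and Appendix C analyzes Algorithm 1. They can be read independently and are combined in Appendix D. Appendix E proves the lower bounds. Appendix F collects four standard results, Lemmas 1–4.

## Appendix B: Proof of Proposition 1

We suppress the arm index where possible. Let $\theta^{[j]}$ be the last $\ell_j-\ell_{j^-}$ coordinates of $b_j$, and let $\theta$ be the concatenation of these blocks. Then $\|\theta\|^2\le mS^2$. Taking all functions with index $0$ to be zero, define

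$$
g_j=f_j-f_{j^-},\qquad \delta_j(x)=f_j(x)-\langle x^{(j)},b_j\rangle,\qquad \rho_j=g_j-(\delta_j-\delta_{j^-}).
$$

For a function $\psi$, write $(H\psi)_t=\sum_sH_{ts}\psi(x_s)$.

**Decomposition.** The function $\rho_j(x)=\langle x^{(j)},b_j\rangle-\langle x^{(j^-)},b_{j^-}\rangle$ equals $\langle x^{[j]},\theta^{[j]}\rangle$ plus a linear function of $x^{(j^-)}$. The matrix $I-H^{t,j}$ annihilates the latter. Hence, for $j\in\mathcal P(j_t)$,

$$
\langle\phi_t^{[j]},\theta^{[j]}\rangle=\rho_j(x_t)-(H^{t,j}\rho_j)_t.
$$

The functions $\rho_j$ telescope along $\mathcal P(j_t)$, so

$$
\mu_t-\langle\phi_t,\theta\rangle=\underbrace{\sum_{j\in\mathcal P(j_t)}(H^{t,j}g_j)_t}_{F_t}+\underbrace{\delta_{j_t}(x_t)-\sum_{j\in\mathcal P(j_t)}\big(H^{t,j}(\delta_j-\delta_{j^-})\big)_t}_{G_t}. \tag{3}
$$

**The nonlinear part.** Write $H=H^{t,j}$ and $\mathcal I=\mathcal I_{t,j}$. The set $\mathcal I$ is deterministic and contains $t$, and its rows are exchangeable. For every square-integrable $\psi$, therefore,

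$$
\mathbb E(H\psi)_t^2=\frac{\mathbb E\|H\psi\|^2}{|\mathcal I|}\le\mathbb E\psi(x)^2.
$$

The triangle inequality gives

$$
\Big(\sum_a\mathbb E\,G_{t,a}^2\Big)^{1/2}\le(2M+1)\zeta\le3M\zeta. \tag{4}
$$

**The martingale part.** Suppose that $j^-\ge1$. Given $(x_s^{(j^-)})_{s\in\mathcal I}$, the matrix $H$ is fixed, and the variables $g_j(x_s)$ are independent and centered. Thus

$$
\mathbb E(Hg_j)_t^2=\sum_{s\in\mathcal I}\mathbb E\big[H_{ts}^2\,g_j(x_s)^2\big]=\sum_{s\in\mathcal I}\mathbb E\big[H_{ts}^2\,g_j(x_t)^2\big]=\mathbb E\big[H_{tt}\,g_j(x_t)^2\big]. \tag{5}
$$

The second equality exchanges rows $s$ and $t$. The third uses $H=H^\top=H^2$. If $j^-=0$, all terms of (5) vanish.

For $k\le n$, let $h_k$ be the first diagonal entry of the projection onto the column space of the matrix with rows $x_1^{(m)},\dots,x_k^{(m)}$. Adding columns cannot decrease a diagonal entry of the projection. By exchangeability, (5) is therefore at most $\mathbb E[h_{|\mathcal I|}\,g_j(x_1)^2]$.

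For fixed $j$, distinct rounds $t$ have distinct sizes $|\mathcal I_{t,j}|$. Applying Cauchy–Schwarz over $\mathcal P(j_t)$ and summing over $t$ gives

$$
\sum_t\mathbb E F_t^2\le M\,\mathbb E[QZ],\qquad Q=\sum_{j=1}^mg_j(x_1)^2,\qquad Z=\sum_{k=1}^nh_k. \tag{6}
$$

The projection defining $h_k$ has trace at most $\ell_m$, so $\mathbb Eh_k\le\ell_m/k$. Hence $\mathbb EZ\le\ell_m(1+\log T)$. Also $0\le Z\le T$.

Let $p=\lceil\log T\rceil\ge2$. For each $k\in\{0,\dots,M-1\}$, the functions $g_j$ with $j-j^-=2^k$ are distinct increments of the martingale $f_{2^k},f_{2\cdot2^k},f_{3\cdot2^k},\dots$, where the first term counts as an increment. By (1), $\mathbb E\langle x,w^*\rangle^{2p}\le e\,p!$. Lemma 1 and conditional Jensen give

$$
\|Q\|_{L^p}\le M(2p)^2(e\,p!)^{1/p}\le4eMp^3.
$$

Hölder's inequality and $Z\le T$ now yield

$$
\mathbb E[QZ]\le\|Q\|_{L^p}\,T^{1/p}(\mathbb EZ)^{1-1/p}\le4e^2M\ell_m(1+\log T)^4.
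$$

Combine this with (3), (4) and (6), using $(F+G)^2\le2F^2+2G^2$ and $8e^2<60$. ∎

## Appendix C: Proof of Theorem 1

Let $A_{t,i}$ be the active set when round $t$ reaches level $i$. Regard the final choice of an arm as level $N+1$, and put $\gamma_{N+1}=1$. Numerical quantities indexed by a level that the round does not reach are set to zero.

**Independence.** Implement Step 4 using independent uniform variables, one for each round and level. Give each level its own independent copy of every reward vector. This leaves the law of the interaction unchanged, since only one reward is observed per round.

Let $\mathcal H_i$ be generated by the uniform variables and rewards of all rounds at levels below $i$. The lists and weights of a level depend only on which rounds reach it and on their active sets. They do not depend on that level's labels. By induction on $i$, the rounds reaching level $i$, their active sets, and all lists, assignments, weights and widths of level $i$ are $\mathcal H_i$-measurable.

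Given $\mathcal H_i$, the labels in list $(i,k,a)$ are therefore independent, with

$$
\mathbb E[y_s\mid\mathcal H_i]=\mu_{s,a},\qquad \mathbb E[y_s^2\mid\mathcal H_i]\le B^2/p_{i,k}.
$$

**Noise.** Suppose arm $a$ is assigned its list at stage $k$, so that $|U|>2^{k-1}$. More than half the arms of $U$ have leverage at least that of $a$. Its leverage thus satisfies $h\le2\Lambda_{t,i}/|U|\le2^{2-k}\Lambda_{t,i}$. Moreover, $\sum_s\alpha_s^2\le h$ by the definition of $V$. Consequently,

$$
\sum_{s<t}\mathbb E\big[(\alpha_sy_s)^2\mid\mathcal H_i\big]\le\frac{B^2h}{p_{i,k}}\le\frac{4JB^2\Lambda_{t,i}}{\gamma_i}=\frac{W_{t,i}^2}{4\iota}.
$$

Let $\bar\mu_a=\sum_{s<t}\alpha_s\mu_{s,a}$, summed over the assigned list. By Lemma 2 and a union bound, for each round $t$, with probability at least $1-1/T$,

$$
|\hat\mu_a-\bar\mu_a|\le W_{t,i}\quad\text{for every level }i\le N\text{ reached and every }a\in A_{t,i}. \tag{7}
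$$

**Widths and biases.** Let $\beta_{t,i}=\max_{a\in A_{t,i}}|\bar\mu_a-\mu_{t,a}|$. Apply Lemma 3 to each of the $JK$ lists of level $i$, with responses $\mu_{s,a}\in[-B,B]$. Passing to a subsequence increases neither the log-determinant nor the minimal regularized loss. Hence $\sum_t\Lambda_{t,i}\le JKD$, and on every sample path,

$$
\sum_tW_{t,i}^2\le\frac{16\iota J^2B^2KD}{\gamma_i},\qquad \sum_t\beta_{t,i}^2\le J(\mathcal E+KB^2D). \tag{8}
$$

**Elimination.** Suppose that (7) holds and round $t$ passes level $i$. A maximizer $a'$ of $\bar\mu$ on $A_{t,i}$ survives Step 5. The best true mean in the active set therefore falls by at most $2\beta_{t,i}$.

Every survivor $a$ has $\bar\mu_a\ge\bar\mu_{a'}-4W_{t,i}$. Its true mean is thus within $4W_{t,i}+2\beta_{t,i}$ of the best in $A_{t,i}$. Writing $\Delta_{t,i}=\max_{a\in[K]}\mu_{t,a}-\min_{a\in A_{t,i}}\mu_{t,a}$, we obtain

$$
\Delta_{t,i+1}\le4W_{t,i}+2\sum_{i'\le i}\beta_{t,i'}. \tag{9}
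$$

**Summation.** Given everything that precedes its draw at level $i$, a round ends at that level with probability at most $\gamma_i$. Since $\gamma_1\le T^{-1/2}$, rounds ending at level 1 cost at most $2B\sqrt n$ in expectation. Failures of (7) cost at most $2B$.

For every other round, apply (9) at the single level where it ends. The width $W_{t,i}$ is determined before the draw at level $i+1$, so

$$
\mathbb E\,\mathrm{Regret}(n)\le6B\sqrt n+\sum_{i=1}^N\mathbb E\sum_t\big(4\gamma_{i+1}W_{t,i}+2\beta_{t,i}\big).
$$

We have $\gamma_{i+1}\le\sqrt{2\gamma_i}$. By (8) and Cauchy–Schwarz, each of the $N$ summands is at most

$$
16\sqrt2\,JB\sqrt{\iota KDn}+2B\sqrt{JKDn}+2\sqrt{Jn\mathcal E}.
$$

Since $16\sqrt2+2<25$, the theorem follows. ∎

## Appendix D: Proof of Theorem 2

Consider one group, with $n$ rounds and largest version $\ell$. Condition on all its visible contexts. The features are then fixed, and the reward vectors are independent with means $\mu_{t,a}$.

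Their conditional second moments are at most $1+Y_{t,a}$, where $Y_{t,a}=\mathbb E[\langle x_t,w_a^*\rangle^2\mid x_t^{(j_t)}]$. By Jensen's inequality, $\mathbb Ee^{Y_{t,a}}\le e$. Markov's inequality and a union bound show that all these second moments are at most $B^2$, except with probability $T^{-2}$.

The blocks along $\mathcal P(j_t)$ use disjoint coordinates, and each $I-H^{t,j}$ is a contraction. Hence $\|\phi_t\|^2\le\sum_{s\le t}\|x_s\|^2$. By Markov's inequality, $\sum_t\|\phi_t\|^2\le T^4S^2$ except with probability $T^{-2}$.

Let $\mathcal G$ be the event that both bounds hold. It is determined by the visible contexts. On $\mathcal G$, Theorem 1 applies with

$$
D\le M\ell\log(1+T^4S^4)\le C\Gamma^2\ell.
$$

Since $\lambda\sum_a\|\theta_a\|^2\le K\ell$, Proposition 1 gives $\mathbb E\mathcal E\le C\Gamma^6K\ell+C\Gamma^2\zeta^2n$. Also $J,B^2,\iota,N^2\le C\Gamma$. By Jensen's inequality, the expected regret on $\mathcal G$ is at most

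$$
C\Gamma^4\sqrt{K\ell n}+C\Gamma^2\zeta n. \tag{10}
$$

Next, $\mathbb E\max_a\mu_{t,a}^2\le\log\sum_a\mathbb Ee^{\mu_{t,a}^2}\le\log(eK)$. The group's regret therefore has $L^2$ norm at most $2n\sqrt{\log(eK)}$. By Cauchy–Schwarz, the complement of $\mathcal G$ contributes at most $3\sqrt{\log(eK)}$, which is absorbed in (10). The same estimate bounds the group's entire expected regret by $Cn\sqrt\Gamma$.

If the group has $\lfloor\log_2L_t\rfloor=k$, then $n\le n_{2^k}$ and $\ell\le2^{k+1}$. The smaller of our two bounds is thus at most $C\Gamma^4\Psi+C\Gamma^2\zeta n$. Summing over at most $1+\log_2d\le C\Gamma$ groups proves the regret bound.

Finally, each round requires at most $M$ least-squares projections and $NJK$ linear solves, all of polynomial size. ∎

## Appendix E: Proofs of the Lower Bounds

All rewards below are signs, that is, they take values in $\{-1,1\}$. Let $\mathrm{kl}(\mu,\nu)$ be the Kullback–Leibler divergence between signs with means $\mu$ and $\nu$. We use

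$$
\mathrm{kl}(\mu,\nu)\le\frac{(\mu-\nu)^2}{1-\nu^2},\qquad \mathrm{kl}(0,\nu)=-\tfrac12\log(1-\nu^2)\le\nu^2\quad\text{for }|\nu|\le\tfrac12.
$$

The first inequality is the $\chi^2$ bound. All context coordinates, mean rewards and regression coefficients below lie in $[-1,1]$, so the norm conditions of Section 2 hold. In each construction we bound the regret averaged over a prior.

### E.1 Proof of Theorem 3

Choose $L$ attaining $\Psi$, and group the indices $i\in[L]$ by $\lfloor\log_2n_i\rfloor$. Some group $G$ has $|G|\ge L/(1+\log_2T)$. With $n=\min_{i\in G}n_i$, we have $n\ge n_L$ and $n_i\le2n$ for all $i\in G$.

Let $x$ be uniform on $\{\pm e_i:i\in G\}$. Draw $v_i$, $i\in G$, independently and uniformly from $[K]$, and set

$$
w_a^*=\epsilon\sum_{i\in G:\,v_i=a}e_i,\qquad \epsilon=\tfrac14\min\Big\{1,\sqrt{K|G|/n}\Big\}.
$$

When the nonzero coordinate is hidden, the visible context is zero and the observed reward is a fair sign. Hence $\zeta=0$.

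Fix $i\in G$ and all parameters other than $v_i$. Let $P_a$ be the law of the interaction when $v_i=a$. Let $P_0$ be its law when coordinate $i$ of every $w_a^*$ is zero. These laws differ only in rounds where $L_t\ge i$, $x_t=\pm e_i$ and $a_t=a$. The chain rule gives

$$
\frac1K\sum_a\mathrm{KL}(P_0\|P_a)\le\frac{\epsilon^2n_i}{K|G|}\le\frac18.
$$

By Lemma 4, in each round with $L_t\ge i$, given $x_t=e_i$, the learner misses $v_i$ with probability at least $1/4$. A miss costs $\epsilon$. The average regret is therefore at least

$$
|G|\,n\cdot\frac1{2|G|}\cdot\frac\epsilon4=\frac1{32}\min\Big\{n,\sqrt{K|G|n}\Big\}\ge\frac{\Psi}{32\sqrt{1+\log_2T}}.\qquad∎
$$

**Remark 1 (Restarting).** Suppose a learner discards its data at the start of each of $m$ equal phases, with $\ell_1\ge d/2$ and $T\ge mdK$. Use the prior above for the constant schedule $L_t=\ell_1$ of length $T/m$. The bound applies to every phase, so the total regret is of order at least $\sqrt{mdKT}$, up to logarithms. Restarting an optimal fixed-context algorithm attains this rate.

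### E.2 Proof of Theorem 4

In both parts, the first $L$ coordinates of the context form a vector $e_i$, with $i$ uniform on $[L]$. Draw independent fair signs $v_{j,i}$ for $j\in[m]$ and $i\in[L]$. Set $\epsilon=\frac18\sqrt{L/n}\le\frac1{8m}$.

To apply Lemma 4 to $v_{j,i}$, we fix the other signs and use the history up to the end of phase $j$. The reference law is obtained by setting $v_{j,i}=0$.

**Part (a).** Let $x=(e_i,u_1,\dots,u_m,y)$, where $y$ is a fair sign independent of $i$. The two rewards are $y$ and $-y$. Given $(i,y)$, the variables $u_j\in\{-1,0,1\}$ are independent. Writing $v=v_{j,i}$, their laws are

$$
\Pr(u_j=u\mid i,y)=q_v(u)\Big(1+y\big(\tfrac u2+\epsilon v\big)\Big),\qquad q_v(0)=\tfrac12,\qquad q_v(\pm1)=\tfrac14\mp\epsilon v.
$$

These probabilities are positive, and they sum to one because $\sum_uq_v(u)(u/2+\epsilon v)=0$. Given $i$, the law of $u_j$ is $q_v$, and

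$$
\mathbb E[y\mid i,u_j]=\tfrac12u_j+\epsilon v_{j,i}.
$$

This is linear in the visible context $(e_i,u_j)$, so $\zeta=0$.

The sign $v_{j,i}$ affects observations only in rounds of phase $j$ with index $i$. The expected number of such rounds is $n/L$. The divergence of each from the reference law is at most

$$
-\tfrac14\log(1-16\epsilon^2)+\frac{\epsilon^2}{1-(5/8)^2}\le8\epsilon^2,
$$

where the first term accounts for $u_j$ and the second for $y$. The total is at most $8\epsilon^2n/L=1/8$.

In each round of phase $j$, the event $u_j=0$ has probability $1/2$, regardless of $i$ and the signs. On this event, $v_{j,i}$ determines the best arm and the gap is $2\epsilon$. By Lemma 4, the average regret is at least

$$
T\cdot\tfrac12\cdot\tfrac14\cdot2\epsilon=\sqrt{mLT}/32.
$$

**Part (b).** Let $u_1,\dots,u_m$ take the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Let $\tau$ equal each $j\in[m]$ with probability $\epsilon$, and equal $\infty$ otherwise. These variables and $i$ are mutually independent. Define

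$$
\psi(0,v)=\frac v3,\qquad \psi(\pm1,v)=\frac{\pm2-v}3,\qquad z_j=\mathbb 1\{\tau=j\}\,\psi(u_j,v_{j,i}).
$$

For $v\in\{-1,0,1\}$, the variable $\psi(u_j,v)$ is centered. For $v=\pm1$, it has magnitude in $[\frac13,1]$ and the same sign as $2u_j+v$.

Let $x=(e_i,u_1,z_1,\dots,u_m,z_m)$, and let the two mean rewards be $\pm\sum_jz_j$. Phase $j$ reveals the coordinates up to $u_j$. These show whether $\tau<j$, so

$$
f_{j,1}=-f_{j,2}=\sum_{k<j}z_k+\mathbb 1\{\tau\ge j\}\,\epsilon_j\psi(u_j,v_{j,i}),\qquad \epsilon_j=\frac{\epsilon}{\Pr(\tau\ge j)}\le2\epsilon. \tag{11}
$$

The sign of (11) is that of $12\sum_{k<j}z_k+2u_j+v_{j,i}$, which is linear in the visible context. Thus the optimal policy is a linear threshold rule. Moreover, (11) is within $2\epsilon$ of the linear function $\sum_{k<j}z_k$. Hence $\zeta\le2\sqrt2\,\epsilon$ and $\zeta T\le\sqrt{mLT}$.

Formula (11) remains valid through phase $j$ under the reference law. It shows that $v_{j,i}$ does not affect the law of observations before phase $j$. During phase $j$, it affects only the rewards of rounds with index $i$ and $\tau\ge j$. Each such reward has divergence at most $(2\epsilon/3)^2/(1-4\epsilon^2)\le\epsilon^2$, so the total is below $1/8$.

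The event $\{\tau\ge j,\ u_j=0\}$ has probability $\epsilon/(2\epsilon_j)$. On this event, $v_{j,i}$ determines the best arm and the gap is $2\epsilon_j/3$. By Lemma 4, the average regret per round is at least $\epsilon/12$. The total is at least $T\epsilon/12=\sqrt{mLT}/96$. ∎

## Appendix F: Useful Results

**Lemma 1 (Burkholder, 1988).** *For a real martingale $Y_1,\dots,Y_k$ and $q\ge2$,*

$$
\Big\|\Big(Y_1^2+\sum_{i=2}^k(Y_i-Y_{i-1})^2\Big)^{1/2}\Big\|_{L^q}\le(q-1)\|Y_k\|_{L^q}.
$$

**Lemma 2 (Truncated Sums; cf. Catoni, 2012).** *Let $X_s$ be independent with $\sum_s\mathbb EX_s^2\le W^2/(4\iota)$, and let $\kappa=W/(2\iota)$. With probability at least $1-2e^{-\iota}$,*

$$
\Big|\sum_s\operatorname{clip}_\kappa(X_s)-\sum_s\mathbb EX_s\Big|\le W.
$$

*Proof.* The case $W=0$ is immediate. Otherwise, let $R$ be the difference inside the absolute value. The inequality $e^{\operatorname{clip}_1(u)}\le1+u+u^2$ holds for all real $u$. It gives $\mathbb Ee^{\pm R/\kappa}\le\exp(\sum_s\mathbb EX_s^2/\kappa^2)\le e^\iota$. Apply Markov's inequality with $W/\kappa=2\iota$. ∎

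**Lemma 3 (Vovk, 2001; Azoury and Warmuth, 2001).** *Let $|y_t|\le B$. Define $V_t=\lambda I+\sum_{s\le t}\phi_s\phi_s^\top$, $h_t=\phi_t^\top V_t^{-1}\phi_t$ and $\hat y_t=\phi_t^\top V_t^{-1}\sum_{s<t}y_s\phi_s$. Then $\sum_{t\le n}h_t\le\log\det(V_n/\lambda)$, and*

$$
\sum_{t\le n}(y_t-\hat y_t)^2\le\min_\theta\Big\{\sum_{t\le n}(y_t-\langle\phi_t,\theta\rangle)^2+\lambda\|\theta\|^2\Big\}+B^2\sum_{t\le n}h_t.
$$

*Proof.* The first claim follows from $\det V_{t-1}=(1-h_t)\det V_t$. For the second, let $u_t=\sum_{s\le t}y_s\phi_s$. The minimum after $t$ steps is $R_t=\sum_{s\le t}y_s^2-u_t^\top V_t^{-1}u_t$. By the Sherman–Morrison formula,

$$
R_t-R_{t-1}=y_t^2-2y_t\hat y_t-y_t^2h_t+\frac{\hat y_t^2}{1-h_t}\ge(y_t-\hat y_t)^2-B^2h_t.
$$

Sum over $t$. ∎

**Lemma 4 (Testing).** *Let $k\ge2$, and suppose $\frac1k\sum_{a=1}^k\mathrm{KL}(P_0\|P_a)\le\frac18$. Every possibly randomized decision $\hat a$ satisfies $\frac1k\sum_{a=1}^kP_a(\hat a\ne a)\ge\frac14$.*

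*Proof.* By the inequalities of Pinsker and Jensen, $\frac1k\sum_aP_a(\hat a=a)\le\frac1k+\sqrt{1/16}\le\frac34$. ∎
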